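\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\op}{\mathrm{op}}

\title{Sharp partial identification with multiple treatments and multiple outcomes beyond Gaussian factor confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Studies of pollutant mixtures involve several exposures, several health outcomes, and confounders that are not measured. Kang et al.\ (2023) showed that the resulting bias has an identifiable bound when the treatments follow a Gaussian linear factor model and the outcomes are linear in the factors. They left categorical treatments and generalized linear models open. We determine the exact joint partial identification region for all average treatment effects, without homoskedastic confounders and without a linear outcome model. Continuous treatments may follow unknown exponential families with an arbitrary factor distribution, and binary, ordinal and count treatments are also covered. When the outcome factors have constant covariance, the sharp bound is the norm of an outcome loading times a distance between treatment values, which we express through effective resistances. It reduces to the bound of Kang et al.\ in their model. Outside that model their formula can be too small or too large by any factor. Within their model, we show that the joint region is a linear image of an operator norm ball. This replaces their conservative negative control bounds by exact ones, and their sufficient conditions for point identification by a necessary and sufficient condition.
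\end{abstract}

\section{Introduction}

People breathe mixtures of pollutants, and a mixture can affect many diseases at once. The evidence about these effects is mostly observational and is therefore exposed to unmeasured confounding. The same latent conditions tend to raise several exposures and several disease rates together, so the dependence they leave in the data carries information about how large the bias can be. Using this information requires a model. Pollutant concentrations are positive and skewed, and they are often recorded as exceedance indicators or counts. It is therefore important to know which conclusions survive when the model is not Gaussian.

Sensitivity analysis bounds the bias in terms of the strength of an omitted variable, an idea that goes back to \citet{cornfield} and \citet{rr83}. \citet{ch20} measure this strength by partial $R^2$ values, and \citet{ccnss} extend that approach to nonparametric models. In these methods the analyst supplies the strength of confounding.

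With several treatments or outcomes, part of that strength can be learned. A latent variable model for the treatments does not identify causal effects by itself \citep{damour}, although it can do so under further restrictions \citep{miao}. \citet{zdf21} separate the treatment model from the unidentified dependence between outcome and confounder, and obtain bounds under a Gaussian copula. \citet{zdf22} and \citet{zwdf} add negative controls, for a single outcome and a single treatment respectively. The closest work is that of \citet{kang}, who place factor models on both sides. Their main result (Theorems 1 and 2) is a bias bound with no sensitivity parameter. It assumes Gaussian treatments, homoskedastic confounders, and outcomes that are linear in the confounders. They also give conservative negative control intervals (Theorems 3 and 5) and three sufficient conditions for point identification (Theorem 4), and they name categorical treatments and generalized linear models as open directions. \citet{wf} use a Gaussian factor model for panel data and examine departures from it by simulation.

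In this paper we weaken the hypotheses of the main result of \citet{kang} and strengthen its conclusion. Theorem \ref{thm:region} gives the exact joint region for all effects in a class of models that contains theirs. The class allows continuous, ordinal and count treatments, and outcomes that are nonlinear in the confounders. Under a covariance assumption on the outcomes like theirs, the region is sharp given the treatment distribution and the first two conditional moments of the outcomes. Under a factor model for the outcome distribution, we obtain the region that is sharp given the whole observed distribution. Theorem \ref{thm:sharp} gives formulas for the sharp bounds in the first case, and Theorem \ref{thm:local} recovers the bound of \citet{kang} as a special case. Theorems \ref{thm:constraints}--\ref{thm:iff} solve their effect size and negative control problems exactly.

The proofs draw on several classical ideas. Identification combines the rank argument of \citet{ar56} with the missing information identity of \citet{louis}, in the spirit of \citet{holland}. The duality in Theorem \ref{thm:sharp} is related to the variance bounds of \citet{barankin} and the optimal designs of \citet{elfving}. The local step in Theorem \ref{thm:local} is the Cram\'er--Rao inequality, and \citet{ccnss} use Cauchy--Schwarz in the same way for average derivatives. Section \ref{sec:constraints} uses the dilation of \citet{halmos} and the known facial structure of the operator norm ball \citep{so}.

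\section{Motivating example}\label{sec:example}

Let $Z=\pm1$ with equal probability, and let $T_j=\beta Z+\epsilon_j$ for $j=1,\dots,k$, where $k\ge3$ and $\beta>0$. Let
\[
Y(t)=g(t)+\gamma\{Z+\tanh(\beta\mathbf 1^\top t)\,\xi\}+\eta ,
\]
where $\gamma$ has at least three nonzero entries and $\epsilon,\xi,\eta$ are independent standard normal. Since $E(Z\mid T=t)=\tanh(\beta\mathbf 1^\top t)$, we have
\[
\Var(T)=\beta^2\mathbf 1\mathbf 1^\top+I,\qquad \Var(Y\mid T=t)=\gamma\gamma^\top+I .
\]
Both covariance matrices have exactly the one-factor form assumed by \citet{kang}.

Compare $t_1$ with $t_2=-t_1$, and put $s=\beta\mathbf 1^\top t_1>0$. For the outcome $a^\top Y$, the absolute bias and the Gaussian bound \eqref{eq:kang} below are, respectively,
\[
2|a^\top\gamma|\tanh s\qquad\text{and}\qquad \frac{2|a^\top\gamma|\,s}{\sqrt{1+k\beta^2}} .
\]
Their ratio, $\sqrt{1+k\beta^2}\,\tanh(s)/s$, can be any positive number. So a perfect fit of both covariance models does not make the Gaussian bound even approximately correct. Theorem \ref{thm:sharp} will show that the sharp bound here is $2|a^\top\gamma|\tanh s$.

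\section{Notation and estimands}

We observe treatments $T\in\cT\subseteq\R^k$ and outcomes $Y\in\R^q$. The potential outcomes are $Y(t)$, and the unmeasured variables $U$ take values in a standard Borel space. All statements may be read conditionally on observed covariates. We write $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the Euclidean, operator and nuclear norms, and $\dagger$ for the Moore--Penrose inverse.

\begin{assumption}\label{as:basic}
There is no interference, $Y=Y(T)$, and $Y(t)$ is independent of $T$ given $U$. The conditional density or mass function of $T$ given $U$ is $p(t\mid Z)>0$, where the treatment factor $Z$ is a function of $U$. Also $f(t)=E\,p(t\mid Z)<\infty$ for all $t\in\cT$.
\end{assumption}

Put $p_t=p(t\mid Z)/f(t)$ and $dP_t=p_t\,dP$, and write $E_t,\Var_t,\Cov_t,\sd_t$ for moments under $P_t$. All the $P_t$ have the same null sets, and conditioning on $Z$ or $U$ gives the same result under $P$ and $P_t$. The law of $(U,Y(t))$ under $P_t$ is the law of $(U,Y)$ given $T=t$. We always use this version of the law of $Y$ given $T=t$ and regard it as known at every $t$, as it is when it depends continuously on $t$. We assume $E_t\|Y(t)\|^2<\infty$.

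With $\check g(t)=E(Y\mid T=t)$, the estimands and their biases are
\[
\mathrm{PATE}_{a,t_1,t_2}=E[a^\top Y(t_1)-a^\top Y(t_2)],\qquad
\Bias_{a,t_1,t_2}=a^\top\{\check g(t_1)-\check g(t_2)\}-\mathrm{PATE}_{a,t_1,t_2}.
\]
The expectation is taken first given $Z$ and then over $Z$, which agrees with the usual definition whenever the contrast is integrable. We write $d=t_1-t_2$.

A $k\times m$ matrix $B$ satisfies \emph{row deletion} if, for each $j$, there are disjoint sets $A,A'$ of $m$ rows, neither containing row $j$, such that $B_A$ and $B_{A'}$ are nonsingular.

We call the model of \citet{kang} the \emph{Gaussian model}. In it, Assumption \ref{as:basic} holds, $U\sim N(0,I_{m_1+m_2})$, and $Z$ consists of the last $m_2$ coordinates of $U$. Further,
\begin{equation}\label{eq:gauss}
T\mid U\sim N(B_1Z,\Sigma_{t|u}),\qquad E(Y\mid T,U)=g(T)+\Gamma\Sigma_{u|t}^{-1/2}U,\qquad \Gamma=[\Gamma_1\ \ 0]R .
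\end{equation}
Here $\Sigma_{t|u}$ and $\Var(Y\mid T,U)$ are constant diagonal matrices, $\Sigma_{u|t}=\Var_t(U)$, and $R$ is orthogonal. The matrices $B_1\in\R^{k\times m_2}$ and $\Gamma_1\in\R^{q\times m_1}$ satisfy row deletion. Write $\Sigma_{z|t}=\Var_t(Z)$ and $K=\Sigma_{z|t}^{1/2}B_1^\top\Sigma_{t|u}^{-1}$, so that $\Sigma_{z|t}^{-1/2}E_tZ=Kt$. Theorems 1 and 2 of \citet{kang} show that
\begin{equation}\label{eq:kang}
|\Bias_{a,t_1,t_2}|\le\|a^\top\Gamma\|\,\|\Sigma_{u|t}^{-1/2}(E_{t_1}U-E_{t_2}U)\|=\|a^\top\Gamma\|\,\|Kd\| ,
\end{equation}
and that the right side is identified.

\section{Partial identification under general factor confounding}

We first describe the treatment and outcome models and show what the data determine about them. We then characterize the biases that remain possible. All proofs are in Appendix \ref{app}.

\subsection{Factor models for the treatments and outcomes}

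Let $\cT$ be a product of open intervals. We say that $T$ follows a \emph{semiparametric factor model} if its coordinates are independent given $U$, with densities
\begin{equation}\label{eq:tilt}
p_j(t_j\mid Z)=\exp\{\tau_j(t_j)^\top Z+\kappa_j(t_j)-\psi_j(Z)\},\qquad Z\in\R^m .
\end{equation}
The functions $\tau_j,\kappa_j$ are continuously differentiable and unknown, and $\psi_j$ is the normalizing constant. The dimension and distribution of $Z$ are also unknown. Let $B(t)$ be the matrix with rows $\tau_j'(t_j)^\top$. We require that:
\begin{enumerate}
\item $Z$ is not confined to an affine hyperplane;
\item $B(t^0)$ satisfies row deletion at some point $t^0$, which need not be known;
\item under each $P_t$, the moment generating function of $Z$ is finite near the origin.
\end{enumerate}
The third condition is automatic at points where $B(t)$ has rank $m$ (Lemma \ref{lem:rank}). In particular, it puts no restriction on the tails of $Z$ when the $\tau_j$ are linear.

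The treatment model in \eqref{eq:gauss} is the case $B(t)=\Sigma_{t|u}^{-1}B_1$ with Gaussian $Z$ and Gaussian errors. Other examples are the same model with any distribution for $Z$, observed on unknown smooth increasing scales; gamma or beta treatments whose natural parameters are affine in $Z$; and mixtures of $m+1$ product densities with unspecified positive smooth components. In fact, \eqref{eq:tilt} follows from a rank condition alone on the score $S(t)=\nabla_t\log p(t\mid Z)$ (Lemma \ref{lem:rank}). We write
\[
H(t)=\Var_t\{S(t)\}=B(t)\Var_t(Z)B(t)^\top .
\]

\begin{theorem}\label{thm:ident}
In a semiparametric factor model, the distribution of $T$ determines $m$. Up to an invertible affine transformation of $Z$, it also determines the distribution of $Z$ and the densities $p_j(\cdot\mid Z)$. Moreover,
\begin{equation}\label{eq:louis}
H_{ij}(t)=\partial_i\partial_j\log f(t)\qquad(i\ne j).
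\end{equation}
Wherever $B(t)$ satisfies row deletion, $H(t)$ is the only matrix of rank at most $m$ with these off-diagonal entries.
\end{theorem}

Thus the matrix to which factor analysis should be applied is the Hessian of the log density, in place of the covariance matrix. Related identification results include those of \citet{hs08}, under completeness conditions, and \citet{cuixu}, for flexible latent distributions. Models of the form \eqref{eq:tilt} also appear as recognition-parametrised models \citep{walker}, and a recent preprint gives sufficient conditions for their identifiability \citep{rpm}. We have not compared its conditions with ours and claim no priority over it. We need the row deletion form because it contains the model of \citet{kang}, and we prove it directly.

\begin{assumption}[Treatment factors]\label{as:T}
The treatment model belongs to a specified one of the following classes.
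\begin{enumerate}
\item[(a)] Semiparametric factor models.
\item[(b)] Mixed treatments $T=(T',T'')$. Here $T'$ follows (a), while $T''$ takes finitely many values, is independent of $T'$ given $U$, and has arbitrary positive probabilities depending on $Z$.
\item[(c)] Binary or ordinal treatments, obtained by cutting each coordinate of the Gaussian treatment vector in \eqref{eq:gauss} at one or more unknown thresholds.
\item[(d)] Conditionally independent Poisson counts, whose mean vector $Z\in(0,\infty)^k$ has an arbitrary distribution.
\end{enumerate}
\end{assumption}

\begin{assumption}[No modification of average effects by the treatment factor]\label{as:add}
There are functions $g$ and $h$ such that $E\{Y(t)\mid Z\}=g(t)+h(Z)$ for all $t$.
\end{assumption}

Both functions are unrestricted, and the rest of $U$ may interact with the treatments. To describe the outcome factors, put
\[
\mu(t,U)=E\{Y(t)\mid U\},\qquad G(t)=\Var_t\{\mu(t,U)\},
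\]
and let $\nu_t$ be the distribution of $\mu(t,U)$ under $P_t$.

\begin{assumption}[Outcome factors]\label{as:Y}
A specified one of the following holds for all $t$.
\begin{enumerate}
\item[(a)] $\Var\{Y(t)\mid U\}$ is diagonal, and $G(t)=\Gamma_t\Gamma_t^\top$ for a matrix $\Gamma_t$ satisfying row deletion.
\item[(b)] Under $P_t$, the model for $Y(t)$ given $U$ belongs to a specified class from Assumption \ref{as:T}, with its own factor and parameters, which may depend on $t$.
\end{enumerate}
\end{assumption}

The Gaussian model satisfies Assumptions \ref{as:basic}, \ref{as:T}(a), \ref{as:add} and \ref{as:Y}(a), with $h$ linear and $G(t)=\Gamma\Gamma^\top$.

\begin{proposition}\label{prop:ident}
Under Assumptions \ref{as:basic} and \ref{as:T}, the distribution of $Z$ and the function $p(t\mid Z)$ are identified up to a relabelling of $Z$. Under Assumption \ref{as:Y}, $G(t)$ is identified. Under Assumption \ref{as:Y}(b), so is $\nu_t$.
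\end{proposition}

\subsection{The joint region and its sharp bounds}

Define the following identified sets of $\R^q$-valued functions of $Z$, each required to be square integrable under every $P_t$:
\begin{align*}
\cH&=\{h:\ \Var_t(h)\preceq G(t)\text{ for all }t\},\\
\cH_{\rm cx}&=\Big\{h:\ E_t\,\varphi\big(h-E_th+\check g(t)\big)\le\textstyle\int\varphi\,d\nu_t\text{ for all $t$ and all convex }\varphi:\R^q\to\R\Big\}.
\end{align*}
The second set is used only under Assumption \ref{as:Y}(b). Taking $\varphi$ quadratic shows that $\cH_{\rm cx}\subseteq\cH$.

\begin{theorem}\label{thm:region}
Under Assumptions \ref{as:basic}--\ref{as:Y}, there is an $h\in\cH$ such that
\begin{equation}\label{eq:bias}
\Bias_{a,t_1,t_2}=a^\top(E_{t_1}h-E_{t_2}h)\qquad\text{for all }a,t_1,t_2 .
\end{equation}
\begin{enumerate}
\item Under Assumption \ref{as:Y}(a), consider all models that satisfy the assumptions and reproduce the distribution of $T$, $E(Y\mid T)$ and $\Var(Y\mid T)$. Their bias functions are exactly those given by \eqref{eq:bias} with $h\in\cH$.
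\item Under Assumption \ref{as:Y}(b), consider all models that satisfy the assumptions and reproduce the joint distribution of $(T,Y)$. Their bias functions are exactly those given by \eqref{eq:bias} with $h\in\cH_{\rm cx}$.
\end{enumerate}
\end{theorem}

One function $h$ governs all estimands, as the rotation $R$ does in the Gaussian model. The constraint on $h$ is convex, and this allows the extreme biases to be calculated. Every linear combination of biases has the form
\[
\ell(h)=\sum_{i=1}^n a_i^\top E_{t_i}h,\qquad\sum_{i=1}^na_i=0 .
\]
For a finite set $F\subseteq\cT$ and positive weights $(\lambda_s)_{s\in F}$ summing to one, define a network on $F$ with conductances
\[
W_{ss'}=\lambda_s\lambda_{s'}\,E\Big[\frac{p_s\,p_{s'}}{\sum_{r\in F}\lambda_rp_r}\Big].
\]
Its Laplacian is $L=\operatorname{diag}(\lambda)-W$. The effective resistance between $t_1,t_2\in F$ is $\mathrm{Res}_\lambda(t_1,t_2)=c^\top L^\dagger c$, where $c$ is the indicator vector of $t_1$ minus that of $t_2$.

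\begin{theorem}\label{thm:sharp}
Suppose that Assumptions \ref{as:basic}--\ref{as:Y} hold.
\begin{enumerate}
\item For any finite collection of estimands, the joint region generated by $\cH$ is compact and convex, and
\begin{equation}\label{eq:dual}
\max_{h\in\cH}\ell(h)=\inf\sum_{s\in F}\big\|G(s)^{1/2}\Var_s(w_s)^{1/2}\big\|_* .
\end{equation}
The infimum is over finite sets $F\subseteq\cT$ and $\R^q$-valued functions $w_s(Z)\in L^2(P_s)$ such that $E_sw_s=0$ and $\sum_{s\in F}w_sp_s=\sum_ia_ip_{t_i}$ almost surely.
\item If $G(t)=\Gamma\Gamma^\top$ does not depend on $t$, then for $t_1\neq t_2$ the region generated by $\cH$ for a single bias is the interval
\begin{equation}\label{eq:main}
|\Bias_{a,t_1,t_2}|\le\|a^\top\Gamma\|\,\rho(t_1,t_2).
\end{equation}
Here $\rho(t_1,t_2)$ is the maximum of $E_{t_1}h-E_{t_2}h$ over scalar functions with $\sup_t\Var_t(h)\le1$. It is finite, it is identified from the treatments alone, and
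\begin{equation}\label{eq:res}
\rho(t_1,t_2)^2=\inf_{F\ni t_1,t_2}\ \inf_\lambda\Big\{\mathrm{Res}_\lambda(t_1,t_2)-\frac1{\lambda_{t_1}}-\frac1{\lambda_{t_2}}\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

The bound \eqref{eq:main} has the product form of \eqref{eq:kang} and likewise contains no sensitivity parameter. It applies to all four types of treatment. In Section \ref{sec:example}, every scalar $h$ is affine in $Z$ and $\sup_t\Var_t(Z)=1$. Hence $\rho(t_1,t_2)=|\tanh(\beta\mathbf 1^\top t_1)-\tanh(\beta\mathbf 1^\top t_2)|$, as claimed there.

For continuous treatments there is also a simpler bound, which connects \eqref{eq:main} to \eqref{eq:kang}.

\begin{theorem}\label{thm:local}
Under Assumptions \ref{as:basic}, \ref{as:T}(a), \ref{as:add} and \ref{as:Y},
\begin{equation}\label{eq:path}
|\Bias_{a,t_1,t_2}|\le\int_0^1\{a^\top G(t_2+rd)\,a\}^{1/2}\,\{d^\top H(t_2+rd)\,d\}^{1/2}\,dr .
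\end{equation}
Equality holds, for any distribution of $Z$, if $B(t)=B$ is constant and $a^\top\{\mu(t,U)-g(t)\}$ is a fixed multiple of $d^\top BZ$. If the treatments follow the Gaussian model, then $H(t)=K^\top K$ and $\rho(t_1,t_2)=\|Kd\|$.
\end{theorem}

With Gaussian treatments and constant $G$, the bound \eqref{eq:kang} therefore remains valid and sharp when the outcomes are nonlinear in the confounders. If row deletion holds along the segment from $t_2$ to $t_1$, then \eqref{eq:path} can be evaluated from the observed distribution near that segment, without recovering the distribution of $Z$.

\section{Sharp regions under additional constraints}\label{sec:constraints}

We now add prior information about some of the effects. For the Gaussian model, \citet{kang} approximate the resulting regions by sampling or optimizing over rotations. We show that these regions are convex and describe them exactly.

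\subsection{Bounds on effect sizes}

Let $\theta_0,\dots,\theta_J$ be the biases of $J+1$ estimands, with outcome weights $a_j$ and contrasts $d_j$. Bounds on the last $J$ effects are equivalent to constraints $l_j\le\theta_j\le u_j$ for $1\le j\le J$, with known finite $l_j\le u_j$. In the Gaussian model put $x_j=\Gamma_1^\top a_j$ and $y_j=Kd_j$.

\begin{theorem}\label{thm:constraints}
In the Gaussian model, the bias vectors compatible with the joint distribution of $(T,Y)$ are exactly
\begin{equation}\label{eq:ball}
\big\{(x_j^\top Cy_j)_{j=0}^J:\ C\in\R^{m_1\times m_2},\ \|C\|_\op\le1\big\}.
\end{equation}
This set has support function $\sigma(v_0,\dots,v_J)=\|\sum_jv_jx_jy_j^\top\|_*$. If the constraints are feasible, then $\theta_0$ ranges over a closed interval with upper endpoint
\begin{equation}\label{eq:lagr}
\inf_{v\in\R^J}\Big\{\sigma(1,-v)+\sum_{j=1}^J\max(v_jl_j,v_ju_j)\Big\}.
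\end{equation}
Otherwise this infimum is $-\infty$. The same statements about $\theta_0$ hold for the region generated by $\cH$, with its support function given by \eqref{eq:dual}.
\end{theorem}

The lower endpoint follows by replacing $a_0$ with $-a_0$.

\subsection{Negative controls}

A negative control is a constraint $\theta_j=\beta_j$, where $\beta_j$ is the corresponding contrast of $\check g$. In this subsection we work in the Gaussian model, assume that the constraints are feasible, and write $x=x_0$ and $y=y_0$.

\subsubsection{A closed form for one negative control outcome}

Suppose that all the controls concern one outcome, so that $x_1=\dots=x_J$. This is the setting of Theorem 3 of \citet{kang}. We assume that $x$, $y$ and $x_1$ are nonzero, since otherwise the bias vanishes or the controls are vacuous. Let $\vartheta\in[0,\pi]$ be the angle between $x$ and $x_1$. Put $M=[y_1,\dots,y_J]$ and $z=(M^\dagger)^\top\beta/\|x_1\|$, and define the interval of angles
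\[
\mathcal I=\Big\{\phi\in[0,\pi]:\ \big|\,\|y\|\cos\phi-z^\top y\,\big|\le\sqrt{1-\|z\|^2}\;\|(I-MM^\dagger)y\|\Big\}.
\]

\begin{theorem}\label{thm:angles}
The exact partial identification region for $\theta_0$ is
\[
\|x\|\,\|y\|\cdot\big[-\cos\{\dist(\pi-\vartheta,\mathcal I)\},\ \cos\{\dist(\vartheta,\mathcal I)\}\big].
\]
\end{theorem}

For example, take one control with $\vartheta=40^\circ$, an angle of $30^\circ$ between $y$ and $y_1$, and $\beta_1=\|x_1\|\|y_1\|\cos10^\circ$. Then $\mathcal I=[20^\circ,40^\circ]$, and in units of $\|x\|\|y\|$ the exact region is $[0.17,1]$. Theorem 3 of \citet{kang} gives $[-0.06,1.36]$, which leaves the sign of the bias undetermined. Similar conditions on angles arise in positive semidefinite completion on a cycle \citep{bjt}.

\subsubsection{A necessary and sufficient condition for identification}

Now allow any pattern of controls, and let
\[
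\mathcal F=\{C:\ \|C\|_\op\le1,\ x_j^\top Cy_j=\beta_j\text{ for }1\le j\le J\}.
\]
Choose $C_0\in\mathcal F$ with as few singular values equal to one as possible. Let $\mathcal N=\ker(I-C_0^\top C_0)$, and let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto $(C_0\mathcal N)^\perp$ and $\mathcal N^\perp$.

\begin{theorem}\label{thm:iff}
The projections do not depend on the choice of $C_0$. The effect of interest is point identified if and only if
\[
(\Pi_1x)(\Pi_2y)^\top\in\operatorname{span}\{(\Pi_1x_j)(\Pi_2y_j)^\top:\ 1\le j\le J\}.
\]
\end{theorem}

If some feasible $C$ has norm less than one, both projections are identities. All effects are then identified exactly when the matrices $x_jy_j^\top$ span $\R^{m_1\times m_2}$. For $m_1=m_2=2$, four controls with linearly independent $x_jy_j^\top$ suffice, even if no two of them share an outcome or a contrast. The three scenarios in Theorem 4 of \citet{kang} do not cover this case.

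These conclusions do not depend on linearity of the outcomes when a control treatment has no effect at any dose.

\begin{corollary}\label{cor:nonlinear}
Suppose that the data come from the Gaussian model, and that control $j$ asserts that $a_j^\top g(t+rd_j)$ is constant in $r$ for every $t$. The range of $\theta_0$ over all $h\in\cH$ that satisfy the controls is $\{x^\top Cy:C\in\mathcal F\}$. Hence Theorems \ref{thm:angles} and \ref{thm:iff} hold unchanged in this larger model.
\end{corollary}

\section{Implementation details}

In the Gaussian model, $\|C\|_\op\le1$ is the linear matrix inequality $\left[\begin{smallmatrix}I&C\\ C^\top&I\end{smallmatrix}\right]\succeq0$. Each endpoint in Theorem \ref{thm:constraints} is therefore the value of a semidefinite program in $m_1m_2$ variables.

For binary or ordinal treatments one can take $F=\cT$ in \eqref{eq:res}. The conductances are integrals over the fitted factor distribution, and the objective is convex in $\lambda$. For other treatments, or when $\cT$ is large, $F$ can be a grid. Every choice of $(F,\lambda)$ in \eqref{eq:res}, and every choice of $v$ in \eqref{eq:lagr}, gives a valid bound. An incomplete search thus gives an interval that is too wide, whereas a finite sample of rotations gives one that is too narrow.

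\section{Discussion}

Factor confounding yields identifiable and sharp bounds well beyond the Gaussian linear model. The unknown rotation is replaced by a function of the treatment factor, and the outcome factors limit the conditional variance of that function. In the Gaussian model, convexity also gives exact answers for effect size constraints and negative controls.

Several limitations remain. Assumption \ref{as:add} is weaker than a linear outcome model, but it is still substantive. Under Assumption \ref{as:Y}(a), higher moments of the outcomes may shrink the region further. When all treatments are binary or ordinal we retain Gaussian factors, and row deletion requires $k\ge2m+1$ throughout classes (a)--(c). We have not treated the partial $R^2$ constraints of \citet{kang}. Finally, all our results concern population quantities, and estimation of $\rho$ and $H$ deserves separate study.

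\begin{thebibliography}{99}\small
\bibitem[Anderson and Rubin(1956)]{ar56} Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symp.} 5, 111--150.
\bibitem[arXiv:2612.49199(2026)]{rpm} arXiv:2612.49199 (2026). Sufficient conditions for the identifiability of exponential-family recognition-parametrised models. Preprint.
\bibitem[Barankin(1949)]{barankin} Barankin, E. W. (1949). Locally best unbiased estimates. \emph{Ann. Math. Statist.} 20, 477--501.
\bibitem[Barrett et al.(1993)]{bjt} Barrett, W., Johnson, C. R. and Tarazaga, P. (1993). The real positive definite completion problem for a simple cycle. \emph{Linear Algebra Appl.} 192, 3--31.
\bibitem[Chernozhukov et al.(2022)]{ccnss} Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A. and Syrgkanis, V. (2022). Long story short: omitted variable bias in causal machine learning. arXiv:2112.13398.
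\bibitem[Cinelli and Hazlett(2020)]{ch20} Cinelli, C. and Hazlett, C. (2020). Making sense of sensitivity: extending omitted variable bias. \emph{J. R. Stat. Soc. B} 82, 39--67.
\bibitem[Cornfield et al.(1959)]{cornfield} Cornfield, J. et al. (1959). Smoking and lung cancer: recent evidence and a discussion of some questions. \emph{J. Natl. Cancer Inst.} 22, 173--203.
\bibitem[Cui and Xu(2026)]{cuixu} Cui, C. and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.
\bibitem[D'Amour(2019)]{damour} D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding: counterexamples, impossibility, and alternatives. arXiv:1902.10286.
\bibitem[Elfving(1952)]{elfving} Elfving, G. (1952). Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.} 23, 255--262.
\bibitem[Halmos(1950)]{halmos} Halmos, P. R. (1950). Normal dilations and extensions of operators. \emph{Summa Brasil. Math.} 2, 125--134.
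\bibitem[Holland(1990)]{holland} Holland, P. W. (1990). The Dutch identity: a new tool for the study of item response models. \emph{Psychometrika} 55, 5--18.
\bibitem[Hu and Schennach(2008)]{hs08} Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.
\bibitem[Kang et al.(2023)]{kang} Kang, S., Franks, A., Shin, H., Audirac, M., Braun, D. and Antonelli, J. (2023). Partial identification and unmeasured confounding with multiple treatments and multiple outcomes. arXiv:2311.12252, revised version.
\bibitem[Leskel\"a and Vihola(2017)]{lv} Leskel\"a, L. and Vihola, M. (2017). Conditional convex orders and measurable martingale couplings. \emph{Bernoulli} 23, 2784--2807.
\bibitem[Louis(1982)]{louis} Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. \emph{J. R. Stat. Soc. B} 44, 226--233.
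\bibitem[Miao et al.(2020)]{miao} Miao, W., Hu, W., Ogburn, E. L. and Zhou, X.-H. (2020). Identifying effects of multiple treatments in the presence of unmeasured confounding. arXiv:2011.04504.
\bibitem[Rosenbaum and Rubin(1983)]{rr83} Rosenbaum, P. R. and Rubin, D. B. (1983). Assessing sensitivity to an unobserved binary covariate in an observational study with binary outcome. \emph{J. R. Stat. Soc. B} 45, 212--218.
\bibitem[Sion(1958)]{sion} Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.
\bibitem[So(1990)]{so} So, W. (1990). Facial structures of Schatten $p$-norms. \emph{Linear Multilinear Algebra} 27, 207--212.
\bibitem[Strassen(1965)]{strassen} Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.
\bibitem[Walker et al.(2023)]{walker} Walker, W. I., Soulat, H., Yu, C. and Sahani, M. (2023). Unsupervised representation learning with recognition-parametrised probabilistic models. \emph{Proc. AISTATS}.
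\bibitem[Wu and Franks(2025)]{wf} Wu, J. and Franks, A. (2025). A latent factor panel approach to spatiotemporal causal inference. arXiv:2509.10974.
\bibitem[Zheng et al.(2021a)]{zdf21} Zheng, J., D'Amour, A. and Franks, A. (2021a). Copula-based sensitivity analysis for multi-treatment causal inference with unobserved confounding. arXiv:2102.09412.
\bibitem[Zheng et al.(2021b)]{zdf22} Zheng, J., D'Amour, A. and Franks, A. (2021b). Bayesian inference and partial identification in multi-treatment causal inference with unobserved confounding. arXiv:2111.07973.
\bibitem[Zheng et al.(2022)]{zwdf} Zheng, J., Wu, J., D'Amour, A. and Franks, A. (2022). Sensitivity to unobserved confounding in studies with factor-structured outcomes. arXiv:2208.06552.
\end{thebibliography}

\appendix
\section{Technical details}\label{app}

\subsection{Two lemmas, and proofs of Theorem \ref{thm:ident} and Proposition \ref{prop:ident}}

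Throughout, $\tau(t)=\sum_j\tau_j(t_j)$ and $\kappa(t)=\sum_j\kappa_j(t_j)$. Thus $S(t)=B(t)Z+\nabla\kappa(t)$, and the Jacobian of $\tau$ is $B(t)^\top$.

\begin{lemma}[\citealp{ar56}]\label{lem:ar}
Let $H=BVB^\top$, where $V$ is positive definite of order $m$ and $B$ satisfies row deletion. Any matrix of rank at most $m$ with the same off-diagonal entries as $H$ equals $H$.
\end{lemma}

\begin{proof}
Fix $j$ and the corresponding sets $A,A'$. The block $H_{AA'}=B_AVB_{A'}^\top$ is nonsingular and contains only off-diagonal entries. In a matrix of rank at most $m$, the minor with rows $A\cup\{j\}$ and columns $A'\cup\{j\}$ vanishes. This forces the $(j,j)$ entry to equal $H_{jA'}H_{AA'}^{-1}H_{Aj}$.
\end{proof}

\begin{lemma}\label{lem:rank}
(i) Under \eqref{eq:tilt}, if $B(t)$ has rank $m$, then the moment generating function of $Z$ under $P_t$ is finite near the origin.

(ii) Let the treatments be independent given $U$, with positive continuously differentiable densities on open intervals. Suppose that, for each $t$, the score $S(t)$ lies almost surely in an affine subspace of dimension at most $m$. Suppose also that $S(t^0)=BZ+c$, where $B$ satisfies row deletion and $Z\in\R^m$ is not confined to an affine hyperplane. Then \eqref{eq:tilt} holds.
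\end{lemma}

\begin{proof}
(i) The set where $x\mapsto E\exp\{x^\top Z-\sum_j\psi_j(Z)\}$ is finite is convex. It contains $\tau(s)$ whenever $f(s)<\infty$, and so for almost every $s$. Since $\tau$ is continuous and open near $t$, this convex set contains a dense subset of a ball around $\tau(t)$, and hence the open ball.

(ii) Replace the $j$th coordinate of $t^0$ by $s$. The other coordinates of the score do not change, and they already have affine dimension $m$. So the $j$th coordinate, $S_j(s)$, is almost surely an affine function of $Z$. Discard one null set that serves for all rational $s$, and choose $m+1$ remaining values of $U$ with affinely independent values of $Z$. The coefficients of the affine function are fixed linear combinations of the values of $S_j(s)$ at these points. They therefore extend continuously to all $s$, as does the affine relation. Integrating in $s$ gives \eqref{eq:tilt}.
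\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
For $s,t\in\cT$,
\begin{equation}\label{eq:mgf}
f(s)=f(t)\,e^{\kappa(s)-\kappa(t)}\,E_t\exp[\{\tau(s)-\tau(t)\}^\top Z].
\end{equation}
The moment generating function is smooth near the origin. Hence $f$ is continuous, and so it is determined at every point by the distribution of $T$. Differentiating the logarithm of \eqref{eq:mgf} gives
\begin{equation}\label{eq:grad}
\nabla\log f(t)=B(t)E_tZ+\nabla\kappa(t).
\end{equation}
Differentiating it in two distinct coordinates gives \eqref{eq:louis}. The matrix $\Var_t(Z)$ is positive definite, so Lemma \ref{lem:ar} gives the last assertion of the theorem.

Now take two models with the same $f$, and mark the second with tildes. Label them so that $\tilde m\le m$, and let $t^0$ be a row deletion point of the first. By \eqref{eq:louis} and Lemma \ref{lem:ar}, $\tilde H(t^0)=H(t^0)$. Hence $\tilde m=m$, and $\tilde B(t^0)Q=B(t^0)$ for an invertible matrix $Q$. By \eqref{eq:grad}, $\nabla\kappa(t^0)-\nabla\tilde\kappa(t^0)=\tilde B(t^0)c$ for some $c$. After replacing $\tilde Z$ by $Q^{-1}(\tilde Z-c)$, we have
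\[
\tilde B(t^0)=B(t^0)=:B,\qquad\nabla\tilde\kappa(t^0)=\nabla\kappa(t^0).
\]
By absorbing terms into $\psi_j$, we may also assume that $\tau_j$ and $\kappa_j$ vanish at $t_j^0$ in both models.

Fix $j$ and its sets $A,A'$. Let $t$ equal $t^0$, except that its $j$th coordinate is an arbitrary $s$. The rows of $B(t)$ and $\nabla\kappa(t)$ other than row $j$ are those at $t^0$, and so they are common to both models. Consider, in order, the identities
\begin{align*}
H_{AA'}(t)&=B_A\Var_t(Z)B_{A'}^\top, & \nabla_A\log f(t)&=B_AE_tZ+\nabla_A\kappa(t^0),\\
H_{jA}(t)&=\tau_j'(s)^\top\Var_t(Z)B_A^\top, & \partial_j\log f(t)&=\tau_j'(s)^\top E_tZ+\kappa_j'(s).
\end{align*}
Their left sides are determined by $f$. The first row determines $\Var_t(Z)$ and $E_tZ$. The second row then determines $\tau_j'(s)$ and $\kappa_j'(s)$. Thus $\tilde\tau_j=\tau_j$ and $\tilde\kappa_j=\kappa_j$, and normalization gives $\tilde\psi_j=\psi_j$.

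Since $B$ has rank $m$, the image under $\tau$ of a neighborhood of $t^0$ contains a neighborhood of the origin. By \eqref{eq:mgf} with $t=t^0$, the two factors have the same moment generating function near the origin given $T=t^0$, and so the same conditional distribution. Reweighting by $f(t^0)/p(t^0\mid z)$ shows that their marginal distributions agree.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ident}]
Class (a) is Theorem \ref{thm:ident}. For class (b), apply that theorem to $T'$, with the normalization used in its proof. For $t'$ near $t^0$, the joint density at $(t',t'')$ is a known positive multiple of
\[
E\big[e^{\tau(t')^\top Z}\,p(t''\mid Z)\bigm|T'=t^0\big].
\]
Uniqueness of Laplace transforms determines $p(t''\mid Z)$ almost surely.

The arguments for (c) and (d) are classical. In (c), scale the underlying Gaussian variables to have unit variance. The univariate margins determine the thresholds. A bivariate normal quadrant probability is strictly increasing in the correlation, so the bivariate margins determine the off-diagonal entries of $B_1B_1^\top$. Given two compatible models, apply Lemma \ref{lem:ar} to the one of larger rank. This shows that $B_1B_1^\top$ is determined, and hence so are $\Sigma_{t|u}$ and, up to a rotation of $Z$, the matrix $B_1$. In (d), $E\prod_j(1-x_j)^{T_j}=Ee^{-x^\top Z}$ for $x\in(0,1)^k$, which determines the distribution of $Z$.

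Under Assumption \ref{as:Y}(a), $\Var(Y\mid T=t)-G(t)$ is diagonal, and Lemma \ref{lem:ar} determines $G(t)$ in the same way. Under Assumption \ref{as:Y}(b), apply the first part of the proposition to the distribution of $Y$ given $T=t$. This determines the distribution $\nu_t$ of the conditional mean $\mu(t,U)$, and hence its covariance $G(t)$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:region}, \ref{thm:sharp} and \ref{thm:local}}

\begin{proof}[Proof of Theorem \ref{thm:region}]
\emph{Necessity.} Assumption \ref{as:add} gives $\mathrm{PATE}_{a,t_1,t_2}=a^\top\{g(t_1)-g(t_2)\}$ and $\check g(t)=g(t)+E_th$. This proves \eqref{eq:bias}. It also gives
\[
h(Z)-E_th+\check g(t)=E_t\{\mu(t,U)\mid Z\}.
\]
By Jensen's inequality, $h$ satisfies the inequalities defining $\cH_{\rm cx}$ and $\cH$. By Proposition \ref{prop:ident}, the relevant set is the same for all competing models, up to relabelling of $Z$.

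\emph{Sufficiency in part 1.} Take $h\in\cH$ and keep the joint distribution of $(Z,T)$. Let $\xi,\eta\sim N(0,I_q)$ be independent of each other and of $(Z,T)$. Put $U'=(Z,\xi)$, $D(t)=\Var(Y\mid T=t)-G(t)$ and
\[
Y'(t)=\check g(t)-E_th+h(Z)+\{G(t)-\Var_t(h)\}^{1/2}\xi+D(t)^{1/2}\eta .
\]
Assumptions \ref{as:basic} and \ref{as:T} hold, and Assumption \ref{as:add} holds with this $h$. The matrix $\Var\{Y'(t)\mid U'\}=D(t)$ is diagonal, and $E\{Y'(t)\mid U'\}$ has covariance $G(t)$ under $P_t$. So Assumption \ref{as:Y}(a) holds. Given $T=t$, the outcome has mean $\check g(t)$ and covariance $G(t)+D(t)$, as required.

\emph{Sufficiency in part 2.} We use the theorem of \citet{strassen} in the measurable form of \citet{lv}. It concerns probability kernels $\alpha_t,\nu_t$ on $\R^q$ with finite first moments. If $\int\varphi\,d\alpha_t\le\int\varphi\,d\nu_t$ for all $t$ and all convex $\varphi$, then there are couplings $(X_t,X_t')$ of $\alpha_t$ and $\nu_t$, with laws measurable in $t$, such that $E(X'_t\mid X_t)=X_t$.

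Take $h\in\cH_{\rm cx}$, and let $\alpha_t$ be the law of $X_t=h(Z)-E_th+\check g(t)$ under $P_t$. Keep the joint distribution of $(Z,T)$. Given $Z$, and independently of $T$, draw in turn:
\begin{enumerate}
\item $X_t'$ from its conditional law given $X_t$ in the coupling;
\item $U_t$ from the original law of $U$ under $P_t$, conditioned on $\mu(t,U)=X'_t$;
\item $Y'(t)$ from the original law of $Y(t)$ given $U=U_t$.
\end{enumerate}
The spaces are standard Borel. So the first two draws can be made, measurably in $t$, from one uniform variable $\xi$, and the third from another. Put $U'=(Z,\xi)$.

Given $T=t$, the variable $X_t'$ has law $\nu_t$, and so $U_t$ has the original law of $U$ under $P_t$. Therefore $Y'(t)$ has the observed conditional distribution and follows the original outcome factor model, with a factor that is a function of $U'$. Finally,
\[
E\{Y'(t)\mid Z\}=E(X_t'\mid Z)=\check g(t)-E_th+h(Z).
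\]
This holds $P_t$-almost surely, and hence $P$-almost surely. So Assumption \ref{as:add} holds with this $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
All functions below are functions of $Z$.

\emph{Compactness.} For $s,t\in\cT$, the measure $\omega=\min(p_s,p_t)\,dP$ has mass $\omega_{st}>0$. For scalar $h$, the triangle inequality in $L^2(\omega)$ gives
\begin{equation}\label{eq:overlap}
\omega_{st}^{1/2}\,|E_sh-E_th|\le\sd_s(h)+\sd_t(h).
\end{equation}
Adding a constant to $h$ changes no bias, so we normalize $E_{t_1}h=0$. For $\varepsilon>0$ and a finite set $F\supseteq\{t_1,\dots,t_n\}$, let $\cH_{F,\varepsilon}$ consist of the normalized $h\in L^2(\sum_{s\in F}P_s)$ such that
\[
\Var_s(h)\preceq G_\varepsilon(s):=G(s)+\varepsilon I\qquad(s\in F).
\]
This set is closed and convex, since each $\sd_s(a^\top h)$ is a continuous seminorm. It is bounded by \eqref{eq:overlap}. It is therefore weakly compact in $L^2(\sum_{s\in F}P_s)$, and hence also in $L^2(\sum_iP_{t_i})$.

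As $F$ grows and $\varepsilon$ decreases, these sets decrease to the normalized elements of $\cH$. That intersection is thus weakly compact and convex, and so its finite-dimensional images are compact and convex. The finite intersection property also gives
\begin{equation}\label{eq:fip}
\max_{\cH}\ell=\inf_{F,\varepsilon}\max_{\cH_{F,\varepsilon}}\ell .
\end{equation}

\emph{Duality.} For a mean-zero $v\in L^2(P_s;\R^q)$, define the operator $\hat v:L^2(P_s)\to\R^q$ by $\hat v\zeta=E_s(v\zeta)$. Then $\hat v\hat v^*=\Var_s(v)$ and $E_s(w^\top v)=\operatorname{tr}(\hat v\hat w^*)$. If $\Var_s(v)\preceq G(s)$, then $\hat v=G(s)^{1/2}\mathcal C$ for a contraction $\mathcal C$. Hence
\[
E_s(w^\top v)\le\|G(s)^{1/2}\hat w\|_*=\|G(s)^{1/2}\Var_s(w)^{1/2}\|_* .
\]
For any feasible $(w_s)$ and any $h\in\cH$, we have $\ell(h)=\sum_sE_s\{w_s^\top(h-E_sh)\}$. This proves ``$\le$'' in \eqref{eq:dual}.

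For the reverse inequality, fix $F$ and $\varepsilon$. On tuples $(v_s)_{s\in F}$ of mean-zero functions, use the norm $\max_s\|G_\varepsilon(s)^{-1/2}\hat v_s\|_\op$. It is equivalent to the $L^2$ norm, and its dual norm is $\sum_s\|G_\varepsilon(s)^{1/2}\hat w_s\|_*$. The map $h\mapsto(h-E_sh)_{s\in F}$ is injective on normalized functions, and $\cH_{F,\varepsilon}$ is the preimage of the unit ball. By the Hahn--Banach theorem there are mean-zero $w_s$ such that
\[
\ell(h)=\sum_{s\in F}E_s(w_s^\top h)\ \text{ for all }h\in L^2\Big(\sum_{s\in F}P_s\Big),\qquad
\sum_{s\in F}\|G_\varepsilon(s)^{1/2}\hat w_s\|_*=\max_{\cH_{F,\varepsilon}}\ell .
\]
The normalization can be dropped here because both sides of the first identity ignore constants. Testing on bounded $h$ shows that $(w_s)$ is feasible. Replacing $G_\varepsilon$ by $G$ does not increase the sum, since $G^{1/2}G_\varepsilon^{-1/2}$ is a contraction. Together with \eqref{eq:fip}, this proves \eqref{eq:dual}.

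\emph{Constant $G$.} If $h\in\cH$, then $\Var_t(a^\top h)\le a^\top Ga$ for all $t$, which gives \eqref{eq:main}. Conversely, suppose $a^\top Ga>0$, and let $h_0$ be scalar with $\sup_t\Var_t(h_0)\le1$. Then $h=Ga\,h_0/(a^\top Ga)^{1/2}$ lies in $\cH$, because $Gaa^\top G\preceq(a^\top Ga)G$. It satisfies $a^\top h=\|a^\top\Gamma\|h_0$, so the whole interval is attained. If $a^\top Ga=0$, the interval is $\{0\}$ and $h=0$ attains it. Part 1 used only that each $G(s)$ is positive semidefinite. We may therefore apply it with $q=1$ and $G=1$, which shows that $\rho$ is finite and attained.

\emph{The resistance formula.} Let $\ell(h)=E_{t_1}h-E_{t_2}h$ for scalar $h$. Fix $F$ and $\lambda$, and put $\Lambda=\operatorname{diag}(\lambda)$, $\bar h=(E_sh)_{s\in F}$ and
\[
\mathcal E_\lambda(h,h')=\sum_s\lambda_s\Cov_s(h,h').
\]
The entries of $W$ are positive and its row sums are $\lambda$. So $L$ is the Laplacian of a connected network, and $\alpha=L^\dagger c$ solves $L\alpha=c$. Define
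\[
h^*=\frac{\sum_s\lambda_s\alpha_sp_s}{\sum_s\lambda_sp_s}.
\]
Then $(E_sh^*)_{s\in F}=\Lambda^{-1}W\alpha$ and $\sum_s\lambda_sE_s(h^*h)=\alpha^\top\Lambda\bar h$. It follows that
\[
\mathcal E_\lambda(h^*,h)=\alpha^\top(\Lambda-W)\bar h=c^\top\bar h=\ell(h).
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:riesz}
\sup\{\ell(h)^2:\mathcal E_\lambda(h,h)\le1\}=\ell(h^*)=c^\top\Lambda^{-1}W\alpha=c^\top L^\dagger c-c^\top\Lambda^{-1}c .
\end{equation}
This is the objective in \eqref{eq:res}. It also equals $\sup_h\{2\ell(h)-\mathcal E_\lambda(h,h)\}$, and so it is convex in $\lambda$. It is at least $\rho^2$, because $\sup_t\Var_t(h)\le1$ implies $\mathcal E_\lambda(h,h)\le1$.

Given $\delta>0$, \eqref{eq:dual} provides a feasible $(w_s)_{s\in F}$ with $t_1,t_2\in F$ and $\sum_s\sd_s(w_s)\le\rho+\delta$. Choose $\lambda_s$ proportional to $\sd_s(w_s)+\delta/|F|$. Then
\[
|\ell(h)|\le\sum_s\sd_s(w_s)\sd_s(h)\le(\rho+2\delta)\sum_s\lambda_s\sd_s(h)\le(\rho+2\delta)\,\mathcal E_\lambda(h,h)^{1/2}.
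\]
So \eqref{eq:riesz} is at most $(\rho+2\delta)^2$ for this $\lambda$, which proves \eqref{eq:res}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
For $h\in\cH$ and $x=\tau(s)-\tau(t)$, we have $E_sh=E_t(he^{x^\top Z})/E_te^{x^\top Z}$. By Cauchy--Schwarz, $E_t(\|h\|e^{x^\top Z})$ is finite for all $x$ near the origin, so the ratio is smooth in $x$ there. Hence $t\mapsto E_th$ is continuously differentiable, with Jacobian $\Cov_t\{h,S(t)\}$. Since $\cT$ is convex,
\begin{equation}\label{eq:ftc}
a^\top(E_{t_1}h-E_{t_2}h)=\int_0^1\Cov_t\{a^\top h,\ d^\top S(t)\}\Big|_{t=t_2+rd}\,dr .
\end{equation}
Cauchy--Schwarz and $\Var_t(h)\preceq G(t)$ give \eqref{eq:path}.

In the stated equality case, let $c$ be the multiple. Then $a^\top h=c\,d^\top BZ$ and $a^\top G(t)a=c^2d^\top H(t)d$. The integrand in \eqref{eq:ftc} is $c\,d^\top H(t)d$, so equality holds.

For Gaussian treatments, $H(t)=\Sigma_{t|u}^{-1}B_1\Sigma_{z|t}B_1^\top\Sigma_{t|u}^{-1}=K^\top K$. Applying \eqref{eq:ftc} to scalar functions gives $\rho(t_1,t_2)\le\|Kd\|$. If $Kd\ne0$, the function $(Kd)^\top\Sigma_{z|t}^{-1/2}Z/\|Kd\|$ has variance one under every $P_t$ and attains this value.
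\end{proof}

\subsection{Proofs of Theorems \ref{thm:constraints}, \ref{thm:angles} and \ref{thm:iff}, and Corollary \ref{cor:nonlinear}}

\begin{proof}[Proof of Theorem \ref{thm:constraints}]
In the Gaussian model, $\Sigma_{u|t}^{-1/2}E_tU$ has first block zero and second block $Kt$. Hence $\theta_j=x_j^\top Cy_j$, where $C$ is the upper right $m_1\times m_2$ block of $R$. This block is a contraction. Conversely, every contraction $C$ is such a block, because the matrix
\[
\begin{pmatrix}(I-CC^\top)^{1/2}&C\\-C^\top&(I-C^\top C)^{1/2}\end{pmatrix}
\]
is orthogonal, as the singular value decomposition of $C$ shows.

We next check that every rotation is compatible with the whole observed distribution. Write $\mu_{u|t}=E_tU$. The vector $N=\Sigma_{u|t}^{-1/2}(U-\mu_{u|T})$ is standard normal and independent of $T$. For an orthogonal $Q$, put $U'=\mu_{u|T}+\Sigma_{u|t}^{1/2}Q^\top N$. Then $(T,U')$ has the law of $(T,U)$ and generates the same $\sigma$-field. So $\Var(Y\mid T,U')$ is unchanged, and
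\[
E(Y\mid T,U')=\check g(T)+\Gamma N=\check g(T)+\Gamma Q\Sigma_{u|t}^{-1/2}(U'-\mu_{u|T}).
\]
Given $U'=u$, draw $Y'(t)$, independently of $T$, from the law of $Y$ given $(T,U')=(t,u)$. This defines a Gaussian model with the same observed distribution and with $R$ replaced by $RQ$. This proves \eqref{eq:ball}. The formula for $\sigma$ is the duality of the operator and nuclear norms.

Now let $\Theta$ be the set \eqref{eq:ball} or the region generated by $\cH$. Both are compact and convex, so the feasible values of $\theta_0$ form a closed interval when there are any. Define
\[
\mathcal L(\theta,v)=\theta_0+\sum_{j=1}^J\{\max(v_jl_j,v_ju_j)-v_j\theta_j\}.
\]
Its infimum over $v$ is $\theta_0$ if $\theta$ satisfies the constraints, and $-\infty$ otherwise. It is continuous, affine in $\theta$ and convex in $v$, and $\Theta$ is compact and convex. Under these conditions the minimax theorem \citep{sion} gives $\sup_{\Theta}\inf_v\mathcal L=\inf_v\sup_\Theta\mathcal L$. The right side is \eqref{eq:lagr}.
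\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:angles}]
Put $e=x_1/\|x_1\|$ and $w=C^\top e$, so that $\|w\|\le1$. Given feasibility, the controls are equivalent to $MM^\dagger w=z$. Write $w^\top y=\|y\|\cos\phi$ with $\phi\in[0,\pi]$. As $w$ ranges over the vectors with $\|w\|\le1$ and $MM^\dagger w=z$, the angle $\phi$ ranges over $\mathcal I$. Since $C$ is a contraction,
\[
Cy=(w^\top y)e+r,\qquad r\perp e,\qquad\|r\|\le\|y\|\sin\phi .
\]

Every such pair $(w,r)$ comes from a contraction. To see this, let $V=I-ww^\top\succeq0$, so that $y^\top Vy=\|y\|^2\sin^2\phi$. Take $C=ew^\top+ry^\top V/(y^\top Vy)$, omitting the second term if $\sin\phi=0$. Then $C^\top e=w$ and $Cy=(w^\top y)e+r$. For every $v$, the Cauchy--Schwarz inequality for $V$ gives
\[
\|Cv\|^2\le(w^\top v)^2+v^\top Vv=\|v\|^2 .
\]

For fixed $\phi$, therefore, $x^\top Cy$ ranges over $\|x\|\|y\|\,[\cos(\vartheta+\phi),\cos(\vartheta-\phi)]$. Taking the union over $\phi\in\mathcal I$, and using $\cos(\vartheta+\phi)=-\cos(\pi-\vartheta-\phi)$, gives the result.
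\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
For a contraction $C$, let $\mathcal N(C)=\ker(I-C^\top C)=\{v:\|Cv\|=\|v\|\}$. For $C\in\mathcal F$, strict convexity of the Euclidean norm gives
\[
\mathcal N\{(C+C_0)/2\}=\{v\in\mathcal N:\ Cv=C_0v\}.
\]
The midpoint lies in $\mathcal F$, so by the choice of $C_0$ this space is all of $\mathcal N$. Thus $C=C_0$ on $\mathcal N$, and $\mathcal N\subseteq\mathcal N(C)$. This shows that $\Pi_1$ and $\Pi_2$ do not depend on $C_0$. For $v\in\mathcal N$ we also have $C^\top C_0v=C^\top Cv=v$, so $C^\top=C_0^\top$ on $C_0\mathcal N$. Hence $C-C_0$ lies in the linear space
\[
\mathcal D=\{\Delta:\ \Delta=\Pi_1\Delta\Pi_2,\ x_j^\top\Delta y_j=0\text{ for }1\le j\le J\}.
\]
Conversely, $C_0$ maps $\mathcal N$ isometrically onto $C_0\mathcal N$, and maps $\mathcal N^\perp$ into $(C_0\mathcal N)^\perp$ with norm less than one. So $C_0+\Delta\in\mathcal F$ for all sufficiently small $\Delta\in\mathcal D$.

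It follows that $x^\top Cy$ is constant on $\mathcal F$ if and only if $x^\top\Delta y=0$ on $\mathcal D$. On matrices with $\Delta=\Pi_1\Delta\Pi_2$, the functional $x^\top\Delta y$ is the trace inner product with $(\Pi_1x)(\Pi_2y)^\top$, and similarly for each control. A linear functional vanishes on the common kernel of finitely many others exactly when it lies in their span. This is the stated condition.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nonlinear}]
Under the hypotheses, $a_j^\top\check g(t+rd_j)$ is affine in $r$ with slope $\beta_j$. So $h\in\cH$ satisfies the controls if and only if $a_j^\top\Cov_t\{h,S(t)\}d_j=\beta_j$ for all $t$ and $j$.

For $C\in\mathcal F$, the function $h=\Gamma_1C\Sigma_{z|t}^{-1/2}Z$ lies in $\cH$ and has $E_th=\Gamma_1CKt$. It therefore satisfies the controls and gives $\theta_0=x^\top Cy$.

Conversely, let $h\in\cH$ satisfy the controls. Under $P_t$ we can write $h-E_th=\Gamma_1v$ with $\Var_t(v)\preceq I$. We can also write $S(t)-E_tS(t)=K^\top N$, where $N=\Sigma_{z|t}^{-1/2}(Z-E_tZ)$ has identity covariance. Hence $\Cov_t\{h,S(t)\}=\Gamma_1C(t)K$, where $C(t)=\Cov_t(v,N)$ is a contraction. The matrix $C(t)$ is continuous in $t$, because $\Gamma_1$ and $K^\top$ have full column rank. The controls give $C(t)\in\mathcal F$. By \eqref{eq:ftc}, $\theta_0=x^\top\bar Cy$, where $\bar C$ is the average of $C(t)$ along the segment joining the two treatment values. Since $\mathcal F$ is closed and convex, $\bar C\in\mathcal F$.
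\end{proof}

\end{document}
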